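# Causality in extremes of time series beyond regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal tail coefficient for time series is known to identify causal relations in positive autoregressions with regularly varying noise. We determine for which noise distributions the method works. The dichotomy "equal to one if and only if causal" holds in all positive autoregressions exactly when the noise tail decays at a rate between two powers. For lighter tails the coefficient can equal one in both directions, but its speed of convergence remains informative. The exponent of convergence is one for causal pairs and zero for all other pairs exactly when the logarithm of the noise tail is slowly varying, as for lognormal noise. Both results allow nonlinear links, feedback and hidden common causes. For Weibull-type noise of shape $\beta$, the causal direction converges faster in every positive linear model with an exogenous cause if and only if $\beta\le1$. In particular, an asymmetry previously observed for Gaussian noise is false in general, although a small change of the coefficient restores it. We also give a consistent decision rule.

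**Keywords:** Granger causality, causal tail coefficient, heavy tails, light tails, hidden confounders, large deviations

## 1 Introduction

Granger causality asks whether the past of one series helps to predict another. When interest lies in floods, storms or crashes, one would like to answer this question from the largest observations alone. The underlying asymmetry is that an extreme cause is followed by an extreme effect, while an effect can be extreme for reasons of its own.

Bodik, Pawlas and Paluš (2021), cited below as BPP, express this idea by the coefficient
$$\Gamma^{time}_{\mathbf X\to\mathbf Y}(p)=\lim_{u\to1^-}\mathbb E\Big[\max_{0\le h\le p}F_Y(Y_h)\ \Big|\ F_X(X_0)>u\Big].$$
Their Theorems 1 and 2 concern bivariate autoregressions of order $q$ with positive dependence and iid regularly varying noise. They state that $\Gamma^{time}_{\mathbf X\to\mathbf Y}(q)=1$ if and only if $\mathbf X$ causes $\mathbf Y$.

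BPP leave open whether the method works for light tails (their Section 6). In Gaussian simulations both coefficients tend to one, but the causal one does so faster, and they ask whether this is a general fact (their Section 4.2).

We replace regular variation by a necessary and sufficient condition, and we answer both questions. Write $Q(x)=-\log\mathbb P(\varepsilon>x)$ for the noise $\varepsilon$, and let $\kappa$ be the exponent with which the coefficient approaches one. The results are summarized below.

| Noise | Criterion | Result |
|---|---|---|
| Polynomial type | $\Gamma=1$ if causal, $\Gamma<1$ otherwise | Theorem 1; the class is exact |
| $Q$ slowly varying (Pareto, lognormal) | $\kappa=1$ if causal, $\kappa=0$ otherwise | Theorem 2; the class is exact |
| $Q$ of index $0<\beta\le1$ (heavy Weibull, exponential) | $\kappa$ is larger in the causal direction | Theorem 3(a) |
| $Q$ of index $\beta>1$ (Gaussian, light Weibull) | The order can be reversed | Theorem 3(b); repaired for $\beta=2$ in Theorem 4 |

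Section 2 states the main theorems. Section 3 treats Gaussian noise and common causes, and Section 4 treats estimation. Auxiliary propositions are in Appendix A and the proofs of the main statements in Appendix B.

### 1.1 Existing work on the causal tail coefficient

Gnecco et al. (2021) introduced the coefficient for linear structural causal models, and Pasche et al. (2023) adjusted it for observed confounders. Leimenstoll and Schienle (2026) allow unequal tail indices. Routh and Bai (2026) allow homogeneous nonlinear mechanisms, for which Routh (2026) recovers ancestors from convergence rates of a minimum ratio estimator. All these identification results assume regular variation. Bücher and Krali (2026) develop inference for independent samples, and they note that every Gaussian copula with positive correlation has coefficient one.

For time series, Bodik and Pasche (2024) dispense with tail assumptions by conditioning on the past of the effect and of all confounders. Their results on robustness to *hidden* confounders are again in the setting of regular variation. We keep the unconditional, pairwise, rank-based coefficient of BPP.

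Several of our tools are borrowed. The use of association and of the effect's own noise comes from BPP. Measuring extremal dependence by a decay exponent goes back to Ledford and Tawn (1996). The role of dual norms in Weibull-type moving averages goes back to Rootzén (1986).

### 1.2 Motivating example and the main idea

Consider
$$X_t=\tfrac12X_{t-1}+\varepsilon^X_t,\qquad Y_t=3X_{t-1}+\varepsilon^Y_t,\tag{1}$$
with iid noise. For Pareto noise, a positive fraction of the extremes of $\mathbf Y$ come from $\varepsilon^Y$, so $\Gamma^{time}_{\mathbf Y\to\mathbf X}<1$. For lognormal noise, the factor $3$ makes this fraction vanish, and the coefficient equals one in both directions.

The two directions still differ. An extreme of $\mathbf Y$ without an extreme of $\mathbf X$ requires one large shock. An extreme of $\mathbf X$ without an extreme of $\mathbf Y$ requires a second shock to cancel the first. This difference is visible in the speed of convergence.

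### 1.3 Preliminaries and notation

Define the *deficit* and its *exponent* by
$$\Delta_{X\to Y}(u,p)=1-\mathbb E\Big[\max_{0\le h\le p}F_Y(Y_h)\ \Big|\ F_X(X_0)>u\Big],\qquad \kappa_{X\to Y}(p)=\lim_{u\to1^-}\frac{\log\Delta_{X\to Y}(u,p)}{\log(1-u)}.$$
We write $\underline\kappa$ and $\overline\kappa$ for the lower and upper limits. Thus $\Gamma^{time}=1$ means $\Delta\to0$, and we read $\Gamma^{time}<1$ as $\liminf\Delta>0$. If $\underline\kappa_{X\to Y}>\overline\kappa_{Y\to X}$, then $\Delta_{X\to Y}/\Delta_{Y\to X}$ tends to zero at least as fast as a power of $1-u$.

Throughout, the noise variables $\varepsilon^j_t$ are independent. The distribution function $G_j$ of $\varepsilon_t^j$ is continuous, $\bar G_j=1-G_j$ is positive everywhere, and $\mathbb E\log(1+|\varepsilon^j_t|)<\infty$. We write $x_\pm=\max(\pm x,0)$.

**Definition 1.** A distribution $G$ is of *polynomial type* if there are $0<\theta_1\le\theta_2<\infty$ and $C$ such that, for all large $x$ and all $t\ge1$,
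$$C^{-1}t^{-\theta_2}\le \bar G(tx)/\bar G(x)\le Ct^{-\theta_1}.$$

This is the class with finite, nonzero Matuszewska indices (Bingham et al., 1987, Chapter 2). It contains all regularly varying laws of positive tail index. It also contains laws whose local tail index oscillates, such as $\bar G(x)=x^{-2}(2+\sin\log x)/2$ for $x\ge1$.

For results on exponents we use the following condition, with $Q=-\log\bar G_1$.

**(T)** For all $j$, $-\log\bar G_j(x)\sim-\log\mathbb P(|\varepsilon^j_0|>x)\sim Q(x)$ as $x\to\infty$, and $\mathbb E|\varepsilon^j_0|^\eta<\infty$ for some $\eta>0$.

Thus the right tails agree on the logarithmic scale, and the left tails are no heavier. We say that $Q$ has *index* $\beta\ge0$ if $Q(tx)/Q(x)\to t^\beta$ for all $t>0$. Pareto and lognormal noise have $\beta=0$, exponential noise has $\beta=1$, and Gaussian noise has $\beta=2$.

## 2 The causal tail coefficient beyond regular variation

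### 2.1 Models

**Definition 2.** A *positive model* is a strictly stationary series $\mathbf V$ in $\mathbb R^d$ with
$$V^i_t=f_i(V_{t-1},\dots,V_{t-q})+\varepsilon^i_t,$$
where $\varepsilon_t$ is independent of the past of $\mathbf V$ and the measurable functions $f_i$ satisfy (M1) and (M2). Here $v^j_l$ is the argument that stands for $V^j_{t-l}$.

**(M1)** There are $K$ and non-negative matrices $A_1,\dots,A_q$, whose sum has spectral radius below one, such that for both signs
$$f_i(v)_\pm\le K+\sum_{l,j}A_l(i,j)\,(v^j_l)_\pm .$$

**(M2)** If $j\ne i$ and $f_i$ depends on $v^j_l$, we speak of a *link* from $j$ to $i$ with lag $l$. For every link and every $L>0$,
$$\inf\{f_i(v):\ \min v\ge-L,\ v^j_l\ge x\}\to\infty\qquad(x\to\infty).$$

The links have *linear growth* if each satisfies $f_i(v)\ge cv^j_l-C(1+\max v_-)$ for some $c,C>0$.

Let $\mathbf X$ and $\mathbf Y$ be two distinct components. All other components may be hidden. The *delay* $s(X,Y)$ is the smallest total lag of a directed path of links from $\mathbf X$ to $\mathbf Y$, and is infinite if there is no such path. We say that $\mathbf X$ *causes* $\mathbf Y$ if the delay is finite. For $d=2$ this is the definition used by BPP. We write $\mathrm{An}(X)$ for the set consisting of $\mathbf X$ and its causes.

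By the Perron–Frobenius theorem, every stable VAR$(q)$ model with non-negative coefficients is a positive model with links of linear growth. We call it a *positive VAR*. The nonlinear models of BPP are positive models whenever one of their two links is absent, which is the case in which their Theorem 2 applies. No monotonicity of the $f_i$ is required.

### 2.2 Causal direction

**Theorem 1.**

**(a)** Consider a positive model in which $G_X$ is of polynomial type and $\bar G_j=O(\bar G_X)$ for all $j\in\mathrm{An}(X)$. Then $\Gamma^{time}_{\mathbf X\to\mathbf Y}(p)=1$ for $p\ge s(X,Y)$. Moreover, there are $c>0$ and $u_0<1$ such that
$$\Delta_{X\to Y}(u,p)\ge\frac c{p+1}\qquad\text{for all }u\ge u_0\text{ and all }p<s(X,Y).$$

**(b)** Let both noises in model (1) have the same law $G$. If $\Gamma^{time}_{\mathbf Y\to\mathbf X}(p)<1$ for some $p$, then $G$ is of polynomial type.

For iid noise, the dichotomy of BPP therefore holds in all positive models if and only if the noise is of polynomial type. Part (a) also extends their results on common causes and on the minimal delay to nonlinear models of any dimension. It places no condition on the left tails beyond the logarithmic moment.

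Outside this class, the exponent takes over the role of the limit.

**Theorem 2.**

**(a)** Consider a positive model with links of linear growth. Assume (T) with $Q$ slowly varying. Then
$$\kappa_{X\to Y}(p)=\begin{cases}1,&p\ge s(X,Y),\\0,&p<s(X,Y).\end{cases}$$

**(b)** Let $X_t=\varepsilon^X_t$ and $Y_t=\frac14X_{t-1}+\varepsilon^Y_t$, with both noises of law $G$. If $\kappa_{X\to Y}(1)=1$, then $-\log\bar G$ is slowly varying.

Among iid noises satisfying (T), this zero–one law thus holds in all such models if and only if $Q$ is slowly varying.

For still lighter tails we compare the two directions. We call $\mathbf X$ an *exogenous cause* of $\mathbf Y$ if $\mathbf X$ causes $\mathbf Y$ and no other component causes $\mathbf X$. Hidden mediators and other hidden causes of $\mathbf Y$ are allowed.

**Theorem 3.** Assume (T), with $Q$ of index $\beta>0$.

**(a)** Let $\beta\le1$, and let $\mathbf X$ be an exogenous cause of $\mathbf Y$ in a positive VAR. Let $b_h$ be the coefficient of $\varepsilon^X_0$ in the moving average representation of $Y_h$. Let $b^*=\max_hb_h$ be attained at $h^*$, and let $m$ be the largest of all coefficients in the representation of $Y_0$. Then, for all $p\ge h^*$,
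$$\kappa_{X\to Y}(p)=(b^*/m)^\beta>\overline\kappa_{Y\to X}(p).$$

**(b)** Let $\beta>1$. Then there is a bivariate positive VAR$(q)$ with the given noise, in which $\mathbf X$ is an exogenous cause of $\mathbf Y$, such that
$$\overline\kappa_{X\to Y}(p)<\underline\kappa_{Y\to X}(p)\qquad\text{for all }p\ge q.$$

The exponential tail is therefore the frontier of the method. For every $\beta>1$, including Gaussian noise, the non-causal coefficient can converge faster by a power of $1-u$, however long the window is.

**Example.** In model (1), the pair $(\kappa_{X\to Y}(1),\kappa_{Y\to X}(1))$ equals $(1,0)$ for Pareto and for lognormal noise. For Weibull noise of shape $\beta\le1$, the proof of Theorem 3(a) gives $\kappa_{X\to Y}(1)=1$ and $\overline\kappa_{Y\to X}(1)\le2^{-\beta}$.

## 3 Properties and extensions

### 3.1 Gaussian noise

The Gaussian counterexample exploits the position of the maximum inside the expectation. Define the *lagwise deficit*
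$$\Delta^*_{X\to Y}(u,p)=1-\max_{0\le h\le p}\mathbb E[F_Y(Y_h)\mid F_X(X_0)>u]\ \ge\ \Delta_{X\to Y}(u,p),$$
and denote its exponent by $\kappa^*$.

**Theorem 4.** Assume (T) with $Q$ of index $2$, and $-\log G_j(-x)\sim Q(x)$ for all $j$. Let $\mathbf X$ be an exogenous cause of $\mathbf Y$ in a positive VAR$(q)$, and let $p\ge\max\{q,s(X,Y)\}$.

**(a)** We have $\kappa^*_{X\to Y}(p)>\kappa^*_{Y\to X}(p)$.

**(b)** If $\mathbf X$ is an AR(1) series, then also $\underline\kappa_{X\to Y}(p)>\overline\kappa_{Y\to X}(p)$.

Part (b) explains the Gaussian simulations in Section 4.2 of BPP, where the cause is AR(1).

In the proofs of Theorems 1(a), 2(a) and 3(a), every upper bound on a deficit uses a single lag. These statements therefore hold for $\Delta^*$ as well, and the same is true of Theorem 3(b) when $\beta\ne2$. Hence, for noise satisfying (T) with logarithmically balanced tails and index $\beta$, *the lagwise exponents identify the direction in all positive VARs with an exogenous cause, for all large $p$, if and only if $\beta\le1$ or $\beta=2$.*

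### 3.2 Common cause

Theorems 1 and 2 allow hidden common causes. For the exponents, this robustness ends at $\beta=0$.

**Lemma 1.** Assume (T) with $Q$ of index $\beta>0$. Let
$$Z_t=\varepsilon^Z_t,\qquad X_t=KZ_{t-1}+\varepsilon^X_t,\qquad Y_t=KZ_{t-2}+\varepsilon^Y_t,$$
where $K=4\cdot2^{1/\beta}$. Then $\underline\kappa_{X\to Y}(p)\ge2^{-\beta}$ and $\kappa_{Y\to X}(p)=0$ for all $p\ge1$, although neither series causes the other.

## 4 Estimation

Observe $(X_t,Y_t)$ for $1\le t\le n+p$. Let $\hat F_Y$ be the empirical distribution function of $Y_1,\dots,Y_n$, and let $I$ index the $k$ largest of $X_1,\dots,X_n$. Up to boundary terms, the estimator of BPP is
$$\hat\Gamma=\frac1k\sum_{t\in I}\max_{0\le h\le p}\hat F_Y(Y_{t+h}).$$
Put $\hat\kappa=\min\{1,\ \log(1-\hat\Gamma)/\log(k/n)\}$, with $\hat\kappa=1$ if $\hat\Gamma=1$.

**Theorem 5.** Under the assumptions of Theorem 2(a), let $k=\lfloor n^\nu\rfloor$ for any $\nu\in(0,1)$. Then $\hat\kappa\to\mathbf 1\{p\ge s(X,Y)\}$ in probability.

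Suppose that $p$ is at least as large as every finite delay. Then the rule
$$\text{declare that }\mathbf X\text{ causes }\mathbf Y\quad\iff\quad\hat\Gamma>1-\sqrt{k/n}$$
recovers all causal relations among the observed series with probability tending to one. The rule is the same for Pareto and lognormal noise, and no mixing assumption is used. BPP prove consistency of $\hat\Gamma$ in the causal direction only, and choose the threshold $0.9$ by simulation.

## 5 Conclusion

The limit of the causal tail coefficient identifies causality exactly for noise of polynomial type. Its exponent obeys a zero–one law exactly when $Q$ is slowly varying. Without confounding, the exponents still order cause and effect up to exponential tails, and no further.

We have not treated coefficients of mixed sign, and Theorem 3 assumes that $Q$ has an index. Our negative results concern these particular coefficients. They do not exclude identification by other statistics.

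## Appendix A. Auxiliary propositions

We use two classical facts.

*Association* (Esary et al., 1967, Theorem 2.1). Two increasing events of independent random variables are non-negatively correlated. An increasing and a decreasing event are therefore non-positively correlated. This extends to countably many variables by martingale convergence.

*Potter's bound* (Bingham et al., 1987, Theorem 1.5.6). If $Q$ has index $\beta>0$, then $Q(tx)\ge\frac34t^{\beta/2}Q(x)$ for all $t\ge1$ and all large $x$.

Constants $c,C>0$ may change from line to line. In a positive model the marginal distributions are continuous. Choose $x_u$ with $F_X(x_u)=u$, and let $Y'$ be a copy of $Y_0$ built from an independent copy of the noise. Then
$$(1-u)\Delta_{X\to Y}(u,p)=\mathbb P\Big(X_0>x_u,\ Y'\ge\max_{h\le p}Y_h\Big).\tag{2}$$

**Proposition 1.** In a positive model there are $C$ and $\phi\in(0,1)$ such that, almost surely,
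$$(X_t)_\pm\le C\Big(1+\sum_{j\in\mathrm{An}(X)}\sum_{k\ge0}\phi^k(\varepsilon^j_{t-k})_\pm\Big).\tag{3}$$
Let $\bar X$ be the right side for $t=0$ and the sign $+$. For large $x$,
$$\tfrac12\bar G_X(2x)\le\mathbb P(X_0>x)\le\mathbb P(\bar X>x)\le\sum_{j\in\mathrm{An}(X)}\sum_{k\ge0}\bar G_j(c\phi^{-k/2}x).\tag{4}$$

*Proof.* The equations of the components in $\mathrm{An}(X)$ involve no other component. So (M1) holds for this subsystem with the principal submatrices, and we restrict attention to it.

Let $\sum_k\Psi_kz^k=(I-\sum_lA_lz^l)^{-1}$. Choose $\phi<1$ such that $\sum_l\phi^{-l}A_l$ has spectral radius below one. The Neumann series gives $\Psi_k\ge0$ and $\sum_k\phi^{-k}\Psi_k<\infty$. Iterating (M1) yields
$$(V_t)_\pm\le\sum_{k<n}\Psi_k\big(K\mathbf 1+(\varepsilon_{t-k})_\pm\big)+\sum_{k<n\le k+l}\Psi_kA_l(V_{t-k-l})_\pm .$$
The last sum has at most $q^2$ terms, with coefficients $O(\phi^n)$. By stationarity it tends to zero in probability. This proves (3), and the series converges by the logarithmic moment condition.

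For the first bound in (4), intersect the independent events $\{\varepsilon^X_0>2x\}$ and $\{f_X(V_{-1},\dots,V_{-q})\ge-x\}$. For the last bound, take $c$ small. If $\varepsilon^j_{-k}\le c\phi^{-k/2}x$ for all $j$ and $k$, then $\bar X\le x$. ∎

**Proposition 2.** Consider a positive model, and write $s=s(X,Y)$.

(i) For all $u$ and $p$, $\Delta_{X\to Y}(u,p)\ge(1-u)/(2(p+1))$.

(ii) There is $u_0<1$ such that, for all $u\ge u_0$ and $p<s$,
$$\Delta_{X\to Y}(u,p)\ge\frac{\bar G_X(2x_u)}{8(p+1)(1-u)}.$$

(iii) Let $s<\infty$. There is a finite random variable $\bar D=C(1+\sum_j\sum_{k\ge0}\phi^k(\varepsilon^j_{s-k})_-)$ such that, for all $\lambda$ and $L>0$ and all large $x$,
$$\mathbb P(X_0>x,\ Y_s\le\lambda)\le\mathbb P(\bar X>x)\,\mathbb P(\bar D>L).$$
If the links have linear growth, there are $c,c'>0$ such that this holds with $\lambda=cx$ and $L=c'x$.

*Proof.* Let $U=\min_{h\le p}(1-F_Y(Y_h))$. For any event $E$, a union bound gives $\mathbb P(E,\,U>t)\ge\mathbb P(E)-(p+1)t$. Integrating over $t$,
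$$\mathbb E[U\mathbf 1_E]\ge\frac{\mathbb P(E)^2}{2(p+1)}.\tag{5}$$
Taking $E=\{X_0>x_u\}$ proves (i).

For (ii), solve the equations forward from time $0$. Each $V^i_t$ with $t\ge0$ is a function of $V_{-1},\dots,V_{-q}$ and of the noise at times $0,\dots,t$. By induction, for $i\ne X$ it involves $\varepsilon^X_0$ only if $t\ge s(X,i)$. Thus, for $p<s$,
$$\varepsilon^X_0\ \text{ is independent of }\ \big((V_t)_{t<0},Y_0,\dots,Y_p\big).\tag{6}$$
The event $E=\{f_X(V_{-1},\dots,V_{-q})\ge-x_u\}$ has probability at least $1/2$ for $u$ near one. Together with $\varepsilon^X_0>2x_u$, it implies $X_0>x_u$. Now (5) and (6) give (ii).

For (iii), let $D$ be the largest negative part among all $V^i_t$ and $\varepsilon^i_t$ with $-q\le t\le s$. By (3), $D\le\bar D$ for a suitable $C$. Apply (M2) along a path of total lag $s$. This shows that $D\le L$ and $X_0>x$ imply $Y_s>\lambda$ once $x$ is large. Under linear growth, the same iteration gives $Y_s\ge2cX_0-C(1+D)$ for some $c>0$, so we may take $\lambda=cx$ and $L=c'x$.

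In both cases the event in question is contained in $\{\bar X>x\}\cap\{\bar D>L\}$. The first of these events is increasing in the noise and the second is decreasing, so association applies. ∎

For the rest of this appendix, assume (T) with $Q$ of index $\beta>0$. A *linear form* is a series $Z=\sum_nc_n\xi_n$ in distinct noise variables, or their independent copies, with $|c_n|\le C\phi^n$ for some $\phi<1$. We put $\langle Z,z\rangle=\sum_nc_nz_n$. We write $\|Z\|$ for the $\ell_r$ norm of $(c_n)$, where
$$r=\beta/(\beta-1)\ \text{ if }\beta>1,\qquad r=\infty\ \text{ if }\beta\le1 .$$
Hölder's inequality for $\beta>1$, and subadditivity of $y\mapsto y^\beta$ for $\beta\le1$, give
$$\sum_n|c_nz_n|\le\|Z\|\Big(\sum_n|z_n|^\beta\Big)^{1/\beta}.\tag{7}$$
Equality holds for $z_n\propto|c_n|^{r-1}$ if $\beta>1$, and for $z$ concentrated at a largest $|c_n|$ if $\beta\le1$.

Call $z\in\ell_\beta$ *admissible* if $z\ge0$. If $-\log G_j(-x)\sim Q(x)$ for all $j$, every $z\in\ell_\beta$ is called admissible.

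**Proposition 3.** Let $y,\eta>0$, and let $x\to\infty$.

(i) For a nonzero linear form, $\mathbb P(Z>yx)\le\exp\{-((y/\|Z\|)^\beta-o(1))Q(x)\}$.

(ii) For finitely many linear forms $Z^{(i)}$ and a finitely supported admissible $z$,
$$\mathbb P\big(|Z^{(i)}-x\langle Z^{(i)},z\rangle|<\eta x\text{ for all }i\big)\ge\exp\Big\{-\Big(\sum_n|z_n|^\beta+o(1)\Big)Q(x)\Big\}.$$

(iii) If the coefficients of $Z$ are non-negative, (i) holds with equality.

*Proof.* (i) Fix $0<\eta<y/2$. If $\sum_{n>n_0}|c_n\xi_n|>\eta x$, then $|\xi_n|>t_nx$ for some $n>n_0$, where $t_n=c\eta\phi^{-n/2}$. For large $n_0$, Potter's bound shows that this has probability at most
$$\sum_{n>n_0}e^{-t_n^{\beta/2}Q(x)/2}=O\big(e^{-t_{n_0}^{\beta/2}Q(x)/2}\big).$$
Choose $n_0$ so that $t_{n_0}^{\beta/2}/2>(y/\|Z\|)^\beta$.

Next, truncate the values $|\xi_n|/x$ and round them down to a fine grid. This covers the event $\{\sum_{n\le n_0}|c_n\xi_n|>(y-\eta)x\}$ by finitely many events $\{|\xi_n|\ge z_nx\text{ for all }n\le n_0\}$, each with $z\ge0$ and $\sum|c_n|z_n\ge y-2\eta$. Such an event has probability $\exp\{-(\sum z_n^\beta+o(1))Q(x)\}$. Apply (7) and let $\eta\to0$.

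(ii) If $z_n>0$ and $\xi_n$ has law $G_j$, then for small $\eta'>0$ and large $x$,
$$\mathbb P(|\xi_n-z_nx|<\eta'x)=\bar G_j((z_n-\eta')x)-\bar G_j((z_n+\eta')x)\ge e^{-z_n^\beta Q(x)}.$$
Negative $z_n$ are treated in the same way, using the left tail. The part of each $Z^{(i)}$ outside the support of $z$ is a finite random variable, independent of these events. It is smaller than $\eta x/2$ in absolute value with probability tending to one.

(iii) Apply (ii) to truncations of slightly enlarged extremizers of (7). ∎

For a finite set $H$ of lags, let $\kappa_{X\to Y}(H)$ be the exponent obtained by taking the maximum over $h\in H$ in the definition of $\Delta$.

**Proposition 4.** In a positive VAR the following bounds hold.

(i) If $z$ is admissible and $\langle X_0,z\rangle\ge\|X_0\|$, then
$$1+\overline\kappa_{X\to Y}(H)\le\sum_n|z_n|^\beta+\Big(\max_{h\in H}\langle Y_h,z\rangle_+\big/\|Y_0\|\Big)^\beta.$$

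(ii) If $M$ is a convex combination of $(Y_h)_{h\in H}$ and $\lambda\ge0$, then
$$1+\underline\kappa_{X\to Y}(H)\ge\big(\|X_0\|\big/\|X_0-\lambda M+\lambda Y'\|\big)^\beta.$$

*Proof.* Choose $x=x(u)$ with $Q(x)=-\log(1-u)$. Proposition 3(iii) gives $x_u\sim\|X_0\|x$. The event in (2) implies $X_0-\lambda M+\lambda Y'>x_u$, so (ii) follows from Proposition 3(i).

For (i), suppose first that $z$ has finite support and $\langle X_0,z\rangle>\|X_0\|$. Put $\mu=\max_{h\in H}\langle Y_h,z\rangle_+$. For small $\eta$, the event in Proposition 3(ii) ensures that $X_0>x_u$ and $\max_{h\in H}Y_h<(\mu+\eta)x$. Intersect it with the independent event $\{Y'>(\mu+\eta)x\}$, apply Proposition 3(iii), and let $\eta\to0$. For general $z$, use truncations of $(1+\eta)z$. ∎

## Appendix B. Proofs

### Proof of Theorem 1

(a) By Definition 1, the last sum in (4) is $O(\bar G_X(x))$, and $\bar G_X(x)=O(\bar G_X(2x))$. Hence $\mathbb P(X_0>x)$, $\mathbb P(\bar X>x)$ and $\bar G_X(2x)$ are all of the same order. Proposition 2(ii) now gives the bound for $p<s$.

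If $s<\infty$, Proposition 2(iii) gives
$$\limsup_{x\to\infty}\mathbb P(Y_s\le\lambda\mid X_0>x)\le C\,\mathbb P(\bar D>L)$$
for all $\lambda$ and $L$. Letting $L\to\infty$ shows that $F_Y(Y_s)\to1$ in conditional probability. Thus the deficit tends to zero for $p\ge s$.

(b) Let $u=F_Y(y)$. Since $\varepsilon^X_0$ is independent of $(X_{-1},Y_0)$, for every $K$ we have
$$\Delta_{Y\to X}(u,p)\le\mathbb P(X_{-1}\le K\mid Y_0>y)+\mathbb E[1-F_X(K/2+\varepsilon^X_0)].$$
The last term vanishes as $K\to\infty$. The hypothesis therefore gives $K$ and $c>0$ such that, for all large $y$,
$$c\,\mathbb P(Y_0>y)\le\mathbb P(X_{-1}\le K,\ Y_0>y)\le\bar G(y-3K).\tag{8}$$

Choose $L$ such that the increasing event
$$\Big\{(\varepsilon^Y_0)_-+3\sum_{i\ge0}2^{-i}(\varepsilon^X_{-1-i})_-\le L\Big\}$$
has probability at least $1/2$. On this event, $Y_0>y$ as soon as $3\cdot2^{-i}\varepsilon^X_{-1-i}>y+L$ for some $i$. Put $\Sigma=\sum_{i\ge0}\bar G(2^i(y+L)/3)$, which tends to zero by the logarithmic moment condition. By association, for large $y$,
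$$\mathbb P(Y_0>y)\ge\tfrac12(1-e^{-\Sigma})\ge\Sigma/4.$$

Let $x=y-3K$. Eventually $(y+L)/3\le x/2$, so (8) yields
$$\bar G(x/2)+S(x)\le C\bar G(x),\qquad\text{where } S(x)=\sum_{i\ge0}\bar G(2^ix).$$
Iterating $\bar G(x/2)\le C\bar G(x)$ gives the lower bound in Definition 1. Also $S(2x)=S(x)-\bar G(x)\le(1-1/C)S(x)$, and hence
$$\bar G(2^nx)\le S(2^nx)\le C(1-1/C)^n\bar G(x).$$
This gives the upper bound. ∎

This proof also shows that $\Gamma^{time}_{\mathbf Y\to\mathbf X}(p)=1$ in model (1) whenever $\bar G(x)/\bar G(x/2)\to0$, as claimed for lognormal noise in Section 1.2.

### Proof of Theorem 2

(a) For $\zeta\in(0,1)$ and $cx\ge1$,
$$\sum_k\mathbb P(|\varepsilon^j_0|>c\phi^{-k/2}x)\le\mathbb P(|\varepsilon^j_0|>cx)^{1-\zeta}\sum_k\mathbb P(|\varepsilon^j_0|>\phi^{-k/2})^\zeta.$$
The last series converges by the moment condition in (T). Since $Q$ is slowly varying and $\zeta$ is arbitrary, the union bound used for (4) shows that $\mathbb P(\bar X>x)$ and $\mathbb P(\bar D>x)$ are at most $e^{-(1-o(1))Q(x)}$.

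Together with the lower bound in (4), this gives, for every component and every fixed $y>0$,
$$\mathbb P(V^i_0>yx)=e^{-(1+o(1))Q(x)}.\tag{9}$$
In particular, $Q(x_u)\sim-\log(1-u)$. For $p<s$, Proposition 2(ii) now gives $\Delta\ge(1-u)^{o(1)}$, so $\kappa=0$.

For $p\ge s$, Proposition 2(iii) gives
$$\mathbb P(X_0>x,\ Y_s\le cx)\le e^{-(2-o(1))Q(x)}.\tag{10}$$
Consequently,
$$\Delta_{X\to Y}(u,p)\le\mathbb P(Y_0>cx_u)+\mathbb P(Y_s\le cx_u\mid X_0>x_u)\le(1-u)^{1-o(1)}.$$
Proposition 2(i) supplies the matching lower bound.

(b) For large $x$, put $1-u=2\bar G(x)$. Given $G(X_0)>u$, the event $\{X_0\le x\}$ has probability $1/2$. The event $\{Y_0\le x/2,\ \varepsilon^Y_1\le x/4\}$ is independent of $X_0$ and has probability at least $1/2$. On their intersection, $\max(Y_0,Y_1)\le x/2$.

Moreover, $\mathbb P(Y_0>x/2)\ge\bar G(3x/4)/2$. Hence $\Delta_{X\to Y}(u,1)\ge\bar G(3x/4)/8$. If $\kappa_{X\to Y}(1)=1$, it follows that $Q(3x/4)\ge(1-o(1))Q(x)$. As $Q$ is monotone, it is slowly varying. ∎

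### Proof of Theorem 3(a)

Since $\mathbf X$ is exogenous,
$$X_t=\sum_{l=1}^q\alpha_lX_{t-l}+\varepsilon^X_t=\sum_{i\ge0}a_i\varepsilon^X_{t-i},\qquad\bar\alpha=\sum_l\alpha_l<1.$$
Here $a_0=1$ and, by induction, $a_i\le\bar\alpha$ for $i\ge1$. Thus $\|X_0\|=1$ and $\|Y_0\|=m$. Proposition 4(i), with $z$ the unit vector at $\varepsilon^X_0$, gives $\overline\kappa_{X\to Y}(p)\le(b^*/m)^\beta$.

The moving average matrix $\Psi_n$ is the sum of the products $A_{l_1}\cdots A_{l_i}$ over all compositions of $n$. Concatenating compositions shows that $\Psi_{h+k}\ge\Psi_h\Psi_k$ entrywise. Hence $Y_{h^*}=b^*X_0+R$, where the coefficients of $R$ lie in $[0,m]$. By association, applied conditionally on $Y'$,
$$\mathbb P(X_0>x_u,\ Y'\ge Y_{h^*})\le\mathbb P(X_0>x_u,\ Y'-R>b^*x_u)\le(1-u)\,\mathbb P(Y'-R>b^*x_u).$$
We have $\|Y'-R\|=m$ and $Q(x_u)\sim-\log(1-u)$. Proposition 3(i) therefore gives $\underline\kappa_{X\to Y}(p)\ge(b^*/m)^\beta$ for $p\ge h^*$.

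For the opposite direction, apply Proposition 4(i) with the roles exchanged. Take for $z$ the unit vector at a noise variable whose coefficient in $Y_0$ is $m$.

- If $m>b^*$, this variable does not belong to $\varepsilon^X$. Then $\langle X_h,z\rangle=0$ for all $h$, so $\overline\kappa_{Y\to X}(p)=0<(b^*/m)^\beta$.
- If $m=b^*$, take the variable $\varepsilon^X_{-h^*}$, and note that $h^*\ge1$. Then $\langle X_h,z\rangle=a_{h^*+h}\le\bar\alpha$, so $\overline\kappa_{Y\to X}(p)\le\bar\alpha^\beta<1=\kappa_{X\to Y}(p)$. ∎

### Proof of Theorem 3(b)

The idea is to let $Y_t$ be a multiple of a forecast of $\mathbf X$, plus noise. We use $\beta/r=\beta-1$ and $(r-1)(\beta-1)=1$ throughout.

*The construction.* Let $\mathbf X$ be a stable AR$(q)$ series with non-negative coefficients and moving average coefficients $a_i$. Let $M$ be a convex combination of $X_0,\dots,X_{q-1}$. Write $M=T+W$, where $T$ collects the noise at negative times and $W$ the rest. Iterating the autoregression gives $T=\sum_{l=1}^q\gamma_lX_{-l}$ with $\gamma_l\ge0$. In our examples $T\ne0$. For $\delta>0$, set
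$$Y_t=\delta\sum_{l=1}^q\gamma_lX_{t-l}+\varepsilon^Y_t.$$
This is a positive VAR$(q)$ in which $\mathbf X$ is an exogenous cause of $\mathbf Y$. Put
$$\omega=\frac{\delta^r\|T\|^r}{1+\delta^r\|T\|^r},\qquad\sigma=\frac{\|T\|^r}{\|W\|^r+\|X_0\|^r}.$$

With $X'$ an independent copy of $X_0$,
$$\|Y_0-\lambda M+\lambda X'\|^r=1+|\delta-\lambda|^r\|T\|^r+\lambda^r(\|W\|^r+\|X_0\|^r).$$
The minimum is attained at $\lambda/(\delta-\lambda)=\sigma^{\beta-1}$ and equals $1+\delta^r\|T\|^r(1+\sigma^{\beta-1})^{1-r}$. Proposition 4(ii) thus gives, for all $p\ge q$,
$$1+\underline\kappa_{Y\to X}(p)\ge\big[1-\omega+\omega(1+\sigma^{\beta-1})^{1-r}\big]^{1-\beta}.\tag{11}$$
As $\delta\to\infty$, the right side tends to $1+\sigma^{\beta-1}$.

*Case $\beta>2$.* Take $X_t=\frac12X_{t-1}+\varepsilon^X_t$ and $M=X_0$. Then $\sigma>0$ is fixed, and (11) with Bernoulli's inequality gives $\underline\kappa_{Y\to X}(p)\ge c\,\omega$.

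Let $z$ put the value $(a_i/\|X_0\|)^{r-1}$ on $\varepsilon^X_{-i}$, $i\ge0$. Then $\sum z_n^\beta=1$ and $\langle X_0,z\rangle=\|X_0\|$. By (7),
$$\langle Y_h,z\rangle\le\delta\|T\|=\omega^{1/r}\|Y_0\|\qquad\text{for all }h.$$
Proposition 4(i) gives $\overline\kappa_{X\to Y}(p)\le\omega^{\beta-1}$. This is less than $c\,\omega$ for small $\delta$.

*Case $1<\beta\le2$.* Take
$$X_t=\frac\alpha q\sum_{l=1}^qX_{t-l}+\varepsilon^X_t,\qquad0<\alpha<1.$$
For $1\le i\le q$ we have $a_i=(\alpha/q)(1+\alpha/q)^{i-1}$. Each later $a_i$ is $\alpha$ times an average of the preceding $q$ coefficients. Therefore $a_i\le e/q$ for all $i\ge1$.

The number $B=\|X_0-\varepsilon^X_0\|$ is continuous in $\alpha$ and tends to zero as $\alpha\to0$. It tends to infinity as $\alpha\to1$, because at $\alpha=1$ all $a_i$ are at least $1/q$. Fix $\tau\in(0,1)$. For each $q$, choose $\alpha$ such that
$$B^r=\frac\tau{1-\tau},\qquad\text{and hence}\qquad\|X_0\|^r=\frac1{1-\tau}.$$

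We choose $M$ as follows.

- If $\beta<2$, take $M=X_0$. Then $\|T\|=B$, $\|W\|=1$ and $\sigma=\tau/(2-\tau)\ge\tau/2$.
- If $\beta=2$, take $M=q^{-1}\sum_{h<q}X_h$. Since $\alpha M=X_q-\varepsilon^X_q$, we have $\|M\|\ge B$. The form $W$ has $q$ coefficients, each at most $(1+e)/q$, so $\|W\|\to0$ as $q\to\infty$. Hence $\liminf_q\|T\|\ge B$ and $\liminf_q\sigma\ge\tau$.

In both cases all coefficients of $T$ are at most $e/q$.

Let $w_0,w\ge0$ satisfy $w_0+Bw=\|X_0\|$. Let $z$ put the value $w_0$ on $\varepsilon^X_0$ and $w(a_i/B)^{r-1}$ on $\varepsilon^X_{-i}$, $i\ge1$. Then $\langle X_0,z\rangle=\|X_0\|$ and $\sum z_n^\beta=w_0^\beta+w^\beta$. By (7), for every $h$,
$$\langle Y_h,z\rangle\le\delta\,(ew_0/q+w\|T\|),\qquad\text{while}\qquad\|Y_0\|\ge\delta\|T\|.$$
Proposition 4(i) now gives
$$1+\overline\kappa_{X\to Y}(p)\le w_0^\beta+2w^\beta+o(1)\qquad(q\to\infty),$$
uniformly in $p$ and $\delta$. By Hölder's inequality, the minimum of $w_0^\beta+2w^\beta$ under the constraint is
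$$J(\tau)=(1-\tau+2^{1-r}\tau)^{1-\beta}.$$

If $\beta<2$, then $J(\tau)-1=O(\tau)$, which is less than $(\tau/2)^{\beta-1}$ for small $\tau$. If $\beta=2$, then $J(\tau)-1=\tau/(2-\tau)<\tau$. In either case, fix such a $\tau$, then take $q$ large, and finally take $\delta$ large. Comparison with (11) proves the claim.

For $\beta\ne2$ we used $M=X_0$, so (11) also holds for the lagwise exponent. ∎

### Proof of Theorem 4

Here $r=2$. Let $\mathbf a$ and $\mathbf b_h$ be the coefficient vectors of $X_0$ and $Y_h$, normalized to unit length. For $h\in\mathbb Z$, put $\rho(h)=\mathbf a\cdot\mathbf b_h\in[0,1]$. For iid noise this is the correlation of $X_0$ and $Y_h$.

Fix $h\ge0$ and write $\rho=\rho(h)$. Apply Proposition 4(ii) with $\lambda=\rho\|X_0\|/(2\|Y_0\|)$, and Proposition 4(i) with
$$z=\frac{\mathbf a-\frac\rho2\mathbf b_h}{1-\rho^2/2}.\tag{12}$$
Both bounds equal $(1-\rho^2/2)^{-1}$. Hence
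$$\kappa_{X\to Y}(\{h\})=g(\rho(h)),\qquad\kappa_{Y\to X}(\{h\})=g(\rho(-h)),$$
where $g(\rho)=\rho^2/(2-\rho^2)$ is strictly increasing.

Put $\rho_+=\max_{0\le h\le p}\rho(h)$ and $\rho_-=\sup_{h\le0}\rho(h)$. Since $p\ge s(X,Y)$, we have $\rho_+>0$. For $h\le0$ the variable $\varepsilon^X_0$ does not occur in $Y_h$. The autoregression for $X_0$ and the inequality $q\le p$ therefore give
$$\rho(h)=\sum_{l=1}^q\alpha_l\,\rho(h+l)\le\bar\alpha\max(\rho_-,\rho_+).$$
As $\bar\alpha<1$, it follows that $\rho_-\le\bar\alpha\rho_+<\rho_+$. Thus $\kappa^*_{X\to Y}(p)=g(\rho_+)>g(\rho_-)\ge\kappa^*_{Y\to X}(p)$, which proves (a).

For (b), use the vector (12) with the roles of $\mathbf X$ and $\mathbf Y$ exchanged and $h=0$. It vanishes on the noise at positive times, and $\langle X_0,z\rangle\ge0$. Therefore $\langle X_h,z\rangle=\alpha_1^h\langle X_0,z\rangle\le\langle X_0,z\rangle$ for all $h\ge0$. Proposition 4(i) gives
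$$\overline\kappa_{Y\to X}(p)\le g(\rho(0))<g(\rho_+)\le\underline\kappa_{X\to Y}(p).\qquad∎$$

### Proof of Lemma 1

The variable $Y_0$ is independent of $(X_h)_{h\ge0}$. So $\Delta_{Y\to X}(u,p)$ is a positive constant in $u$, and its exponent is zero.

In the other direction, $X_0-Y_1=\varepsilon^X_0-\varepsilon^Y_1$. On the event $\{X_0>x_u,\ Y'\ge Y_1\}$, either $Y'>x_u/2$ or $\varepsilon^X_0-\varepsilon^Y_1>x_u/2$. We have $\|X_0\|=\|Y_0\|\ge K$ and $\|\varepsilon^X_0-\varepsilon^Y_1\|\le2$. By Proposition 3, the event has probability at most
$$(1-u)^{1+2^{-\beta}-o(1)}+(1-u)^{(K/4)^\beta-o(1)}.$$
Since $(K/4)^\beta=2$, the claim follows from (2). ∎

### Proof of Theorem 5

We first record a counting bound. Let $\xi_t$ be indicators with mean $\pi$, and let $E_t$ be events with $\mathbb P(E_t^c)\le\eta$. Suppose that $\xi_t$ is independent of $(\xi_1,\dots,\xi_{t-1},E_1,\dots,E_t)$. Then
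$$\mathbb P\Big(\sum_{t\le n}\xi_t\mathbf 1_{E_t}\ge\frac{n\pi}4\Big)\ge1-2\eta-\frac{16}{n\pi}.\tag{13}$$
Indeed, $\sum\mathbf 1_{E_t}\ge n/2$ with probability at least $1-2\eta$ by Markov's inequality. The martingale $\sum(\xi_t-\pi)\mathbf 1_{E_t}$ has variance at most $n\pi$, and Chebyshev's inequality applies.

Write $\ell=\log(n/k)$ and $f_{X,t}=f_X(V_{t-1},\dots,V_{t-q})$, and define $f_{Y,t}$ likewise. Fix a small $\zeta>0$.

*Case $p\ge s$.* Choose $x$ with $Q(x)=(1-\zeta)\ell$, so that $n\bar G_X(2x)/k\to\infty$. Apply (13) with $\xi_t=\mathbf 1\{\varepsilon^X_t>2x\}$ and $E_t=\{f_{X,t}\ge-x\}$. With probability tending to one, more than $k$ of the $X_t$ exceed $x$. On that event,
$$1-\hat\Gamma\le\frac1n\sum_{t\le n}\mathbf 1\{Y_t>cx\}+\frac1k\sum_{t\le n}\mathbf 1\{X_t>x,\ Y_{t+s}\le cx\}.$$
By (9) and (10), the right side has expectation at most $e^{-(1-2\zeta-o(1))\ell}$. Markov's inequality gives $\mathbb P(\hat\kappa\ge1-3\zeta)\to1$.

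*Case $p<s$.* Choose $x$ with $Q(x)=(1+\zeta)\ell$, where $\zeta<\nu/(1-\nu)$, so that $n\bar G_X(2x)\to\infty$. By (9) and Markov's inequality, with probability tending to one, every $t\le n$ with $X_t>x$ belongs to $I$.

Given $\eta>0$, choose $\lambda>0$ with $\mathbb P(\max_{h\le p}Y_h>\lambda)\le\eta/2$ and $\mathbb P(f_{Y,0}<-\lambda)\le\eta$. We apply (13) twice.

1. Take $\xi_t=\mathbf 1\{\varepsilon^X_t>2x\}$ and $E_t=\{f_{X,t}\ge-x,\ \max_{h\le p}Y_{t+h}\le\lambda\}$. The required independence is (6). At least $n\bar G_X(2x)/4$ indices then satisfy $X_t>x$ and $\max_{h\le p}Y_{t+h}\le\lambda$.
2. Take $\xi_t=\mathbf 1\{\varepsilon^Y_t>2\lambda\}$ and $E_t=\{f_{Y,t}\ge-\lambda\}$. This gives $1-\hat F_Y(\lambda)\ge\bar G_Y(2\lambda)/4$.

Hence, with probability at least $1-4\eta-o(1)$,
$$1-\hat\Gamma\ge\frac n{16k}\,\bar G_X(2x)\,\bar G_Y(2\lambda)=e^{-(\zeta+o(1))\ell}.$$
Since $\eta$ and $\zeta$ are arbitrary and $\hat\kappa\ge0$, we conclude that $\hat\kappa\to0$ in probability. ∎
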